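\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}

\begin{document}

\centerline{\Large\bf Convexity of Confinement Survives}
\centerline{\Large\bf Replica Symmetry Breaking:}
\centerline{\Large\bf an Asymptotic Pr\'ekopa--Leindler Inequality}
\centerline{\Large\bf for Gaussian Landscapes}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a classical particle in a smooth $N$-dimensional Gaussian landscape with isotropic increments. The particle is kept inside a ball of radius $O(\sqrt N)$ by a non-random potential, which need not have any symmetry. We prove that the quenched free energy obeys the Pr\'ekopa--Leindler inequality up to $o(N)$, at every temperature including zero, provided the interpolating potential is convex. Thus the ground-state energy in a convex container satisfies an asymptotic Brunn--Minkowski inequality, however deep in the glassy phase, and the ball is asymptotically extremal among such containers of given mean width. The same approach gives a condition for zero-temperature replica symmetry under convex confinement. It is always sufficient, and it is necessary under a stability assumption. For $\ell_p$ balls with $p\ge2$ we find the critical size explicitly. It is positive for $p<3$ and zero for $p\ge3$.
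\end{abstract}

\section{Introduction and General Discussion}

A particle with energy $W(x)+V(x)$, $x\in\R^N$, where $W$ is a confining potential and $V$ is a centred Gaussian field, is a basic model of a glass \cite{MP,FS}. We specify the field through
\begin{equation}\label{cov}
\E[V(x)-V(y)]^2=2N\,B(d(x,y)),\qquad d(x,y)=\frac{|x-y|^2}{2N},\qquad B=f(0)-f .
\end{equation}
Throughout, $B'$ is completely monotone, which is the condition for $V$ to exist in all dimensions. We also assume that $a_*=-f'(0)$ and $f''(0)$ are positive and finite. This covers stationary fields with covariance $Nf(d)$, as well as regularised logarithmic and power-law correlations.

Fyodorov and Williams \cite{FW} studied the potentials $W=NU(|x|^2/2N)$ with $U'>0$ and $U''\ge0$. These are called concave in \cite{FW}, and we shall call them convex. With $\mu(q)=U'(q/2)$, they found that the inequality
\begin{equation}\label{FWcond}
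\mu(R_{cr}^2)<\sqrt{f''(0)},\qquad R_{cr}^2=a_*/f''(0),
\end{equation}
marks both an exponentially large mean number of minima and the instability of the replica symmetric solution at zero temperature. Beyond this threshold the disorder seems to have erased the convexity of the confinement. We ask whether any of it is left.

Without disorder, the thermodynamic expression of convexity is the Pr\'ekopa--Leindler inequality \cite{BL}. It says that the free energy is convex with respect to Minkowski averaging of the potential, and it is the source of the Brunn--Minkowski inequality and of many concentration estimates. In a given sample of a glass one cannot expect it for all confinements, since the midpoint of two deep minima need not be deep. We shall see that it does hold for confinements chosen independently of the sample.

Let $\B_r$ be the centred ball of radius $r\sqrt N$. As in \cite{FS}, we put the system in a box $\B_L$, with $L$ fixed but arbitrary. A {\it confinement} is a non-random Borel function $W:\R^N\to\R\cup\{+\infty\}$ which is bounded below, infinite outside $\B_L$, and not identically infinite. Its free energy per degree of freedom is
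\[
F_T(W)=-\frac TN\,\E\ln\int e^{-(W+V)/T}dx,\qquad F_0(W)=\frac1N\,\E\inf\,(W+V).
\]
A container $K\subset\B_L$ stands for the hard-wall confinement equal to $0$ on $K$ and to $+\infty$ elsewhere. Our main result is the following.

\begin{theorem}\label{main}
Fix $f$, $L$ and $T\ge0$. There is a sequence $\epsilon_N\to0$, depending on nothing else, with the following property. Let $\lambda_1,\dots,\lambda_n>0$ sum to one. Let $W_1,\dots,W_n$ be any confinements, and let $W$ be a convex confinement such that
\begin{equation}\label{hyp}
W\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_iW_i(x_i)\quad\mbox{for all }x_1,\dots,x_n .
\end{equation}
Then
\[
F_T(W)\le\sum_i\lambda_iF_T(W_i)+\epsilon_N .
\]
\end{theorem}

Translation invariance of the increments cannot be dropped. For a homogeneous $p$-spin Hamiltonian with $p\ge2$, the ground-state energy in $\B_r$ is proportional to $-r^p$, which is strictly concave in $r$.

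\begin{corollary}\label{cons}
Let $\epsilon_N$ be as in Theorem \ref{main}.
\begin{enumerate}
\item[(i)] For compact convex $K_0,K_1\subset\B_L$ and $0<\lambda<1$, taking $T=0$,
\[
\E\max_{(1-\lambda)K_0+\lambda K_1}V\ \ge\ (1-\lambda)\,\E\max_{K_0}V+\lambda\,\E\max_{K_1}V-N\epsilon_N .
\]
\item[(ii)] If a convex body $K\subset\B_L$ has the same mean width as $\B_R$, then $F_T(\B_R)\le F_T(K)+\epsilon_N$.
\item[(iii)] Let $W-\mu|x|^2/2$ be convex for some $\mu>0$, and let $F_T(W)<\infty$. For every non-random $\sqrt N$-Lipschitz function $\ell$ and every real $s$,
\begin{equation}\label{susc}
-\frac{s^2}{\mu}-2\epsilon_N\le F_T(W+s\ell)+F_T(W-s\ell)-2F_T(W)\le0 .
\end{equation}
If $T>0$, and $A,A'$ are non-random Borel sets at distance at least $\delta\sqrt N$, the Gibbs measure ${\cal G}$ of $W+V$ satisfies
\begin{equation}\label{conc}
\frac TN\,\E\ln\big[{\cal G}(A)\,{\cal G}(A')\big]\le-\frac{\mu\delta^2}{4}+2\epsilon_N .
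\end{equation}
\end{enumerate}
\end{corollary}

The leading constants in (iii) are those of the system without disorder. By (\ref{susc}), no such perturbation $s\ell$ can drive a first-order transition. For a parabolic well on all of $\R^N$ and a linear $\ell$, the susceptibility $1/\mu$ is fixed by the statistical tilt symmetry \cite{SVBO}. One may view (\ref{susc}) as a nonlinear extension of that identity.

Our second result frees (\ref{FWcond}) from spherical symmetry. Let $W_N$ be lower semicontinuous convex confinements, and let $b$ be a centred Gaussian vector with covariance $a_*I$. The replica symmetric ground-state energy is that of the model with a constant random force,
\[
F_{RS}(W_N)=\frac1N\,\E\min_x\,[W_N(x)-x\cdot b].
\]
One always has $F_0\ge F_{RS}$. We call the sequence {\it replica symmetric} if $F_0-F_{RS}\to0$, and say that the symmetry is {\it broken} if $\liminf(F_0-F_{RS})>0$.

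Let $X(b)$ be the almost surely unique minimiser, and let $b'$ be a jointly Gaussian copy of $b$ with correlation $\rho\in[0,1]$. Set
\begin{equation}\label{Reff}
\Delta(\rho)=\lim_{N\to\infty}\frac{\E|X(b)-X(b')|^2}{2N},\qquad R_{\rm eff}^2=\lim_{\rho\uparrow1}\frac{\Delta(\rho)}{1-\rho}\in[0,\infty].
\end{equation}
We assume that the first limit exists, as it always does along a subsequence. The second then exists by monotonicity. We call the sequence {\it stable} if for each $\eta>0$ there is $\delta>0$ such that, for large $N$ and any random vector $X'$,
\begin{equation}\label{stable}
\frac1N\E[W_N(X')-X'\cdot b]\le F_{RS}+\delta\quad\Longrightarrow\quad \E|X'-X(b)|^2\le\eta N .
\end{equation}
This is automatic if $W_N-\mu|x|^2/2$ is convex for a fixed $\mu>0$.

\begin{theorem}\label{rsb}
Let $W_N$ be as above. If $R_{\rm eff}\le R_{cr}$, the sequence is replica symmetric. If $R_{\rm eff}>R_{cr}$ and the sequence is stable, the symmetry is broken.
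\end{theorem}

For the potentials of \cite{FW}, with $L$ large, $X(b)$ is parallel to $b$, and $R_{\rm eff}^2$ is the solution $q$ of $q\mu(q)^2=a_*$. The inequality $R_{\rm eff}>R_{cr}$ is then exactly (\ref{FWcond}).

For hard walls the shape matters. The mean number of stationary points inside a container depends only on its volume. If that volume is $|\B_R|$, the annealed complexity is $\ln(R/R_{cr})$ \cite{BD,FW}. Positive complexity turns out to force symmetry breaking for every convex shape, but the converse fails.

\begin{corollary}\label{walls}
Let $K_N\subset\B_L$ be convex bodies.
\begin{enumerate}
\item[(i)] If $|K_N|\ge|\B_R|$ for a fixed $R>R_{cr}$, the symmetry is broken.
\item[(ii)] Suppose that $K_N$ is smooth and positively curved. Average the squared principal radii of curvature over the principal directions and over a uniformly distributed normal. If the result is at most $NR_{cr}^2$, the sequence is replica symmetric.
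\item[(iii)] Let $K_N=\{\sum_i|x_i|^p\le NR^p\}$ with $2\le p<\infty$, or $K_N=[-R,R]^N$ for $p=\infty$. The sequence is replica symmetric for $R\le R_p$, and the symmetry is broken for $R>R_p$. Here
\[
R_p=(p-1)\,\frac{(\gamma_{p/(p-1)})^{1/p}}{(\gamma_{(4-2p)/(p-1)})^{1/2}}\,R_{cr}\quad(2\le p<3),\qquad R_p=0\quad(p\ge3),
\]
and $\gamma_r$ is the $r$-th absolute moment of a standard Gaussian variable.
\end{enumerate}
\end{corollary}

Let us place these statements among earlier rigorous results, which concern confinements with special structure. On a sphere the model is a mixed spherical spin glass, whose free energy \cite{Chen} and zero-temperature criterion for replica symmetry \cite{CS} are known. Klimovsky \cite{Kl} obtained a Parisi-type bound on product spaces. For anisotropic quadratic energies the complexity threshold was found in \cite{ABM}, and the free energy of the elastic manifold was treated in \cite{BK}. The complexity of a $p$-spin model with a non-radial potential is studied in \cite{CLS}. We know of no earlier inequality of Brunn--Minkowski type for the quenched free energy of such a landscape.

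The proof starts from Guerra's hierarchical bound \cite{Gu}, written as a control problem in the manner of Auffinger and Chen \cite{AC}. The central observation is that, for fields with isotropic increments, the control $u$ and the position $x$ are coupled only through $|x-u|^2$. Controls can therefore be averaged along with positions. Averaging of controls is familiar from Borell's proof \cite{Bo} of the classical inequality.

We then need the bound to be sharp for convex $W$. Here we adapt the method of Camilli, Contucci and Mingione \cite{CCM}. For multispecies spin glasses they choose the interpolation path by a differential equation, and control the overlaps level by level with the Brascamp--Lieb inequality. To do without symmetry we hold the law of $x$ fixed along the path. Prescribing this law goes back to Fernique \cite{Fe}, and a prescribed empirical measure is used for vector spins in \cite{CHI}.

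Section 2 contains the main argument. The differentiation formulae are collected in Appendix A, a variance estimate is proved in Appendix B, and the interpolation is carried out in Appendix C. Constants $C$ never depend on $N$ or on the confinement.

\section{Convexity of the confinement versus convexity of the free energy}

\subsection{The hierarchical bound for a general confinement}

Let first $T>0$. Rescaling $W$ and $f$, we may take $T=1$. We may also assume $V(0)=0$ and change the sign of $V$. For a finite non-zero measure $\kappa$ on $\B_L$ put
\[
\Pi(\kappa)=\frac1N\,\E\ln\int e^{V}d\kappa ,
\]
so that $F_1(W)=-\Pi(\kappa_W)$ with $\kappa_W=e^{-W}dx$.

Take $0=m_0\le m_1\le\dots\le m_{k+1}=1$ and set $w_l=m_{l+1}-m_l$. Given independent centred continuous Gaussian fields $H_0,\dots,H_k$, define
\begin{equation}\label{rec}
H=\sum_{l=0}^k\Big(H_l-\frac{m_l}2\,\E H_l^2\Big),\qquad \psi_k=\ln\int e^Hd\kappa,\qquad \psi_{l-1}=\frac1{m_l}\ln\E_{H_l}e^{m_l\psi_l}.
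\end{equation}
For $m_l=0$ the last expression means $\E_{H_l}\psi_l$. The recursion ends with a number $\psi_{-1}$.

Let $\Q$ be the following probability law, and also the expectation under it. Draw $H_0,\dots,H_k$ in turn, with densities $e^{m_l(\psi_l-\psi_{l-1})}$ relative to their Gaussian laws. Then draw $x$ from $e^{H-\psi_k}\kappa$. The joint density is
\begin{equation}\label{dens}
\exp\Big(H(x)-\sum_{l=0}^kw_l\psi_l\Big).
\end{equation}
Let $\cF_l$ be generated by $H_0,\dots,H_l$. Let $\Q_l$ be the law of two copies $x,y$ that are conditionally independent given $\cF_l$. Put $\Gamma_l(x,y)=\sum_{j\le l}\E[H_j(x)-H_j(y)]^2$. In Appendix A we check that, along a Gaussian interpolation of the fields,
\begin{equation}\label{der}
\dot\psi_{-1}=\frac14\sum_{l=0}^kw_l\,\Q_l\,\dot\Gamma_l(x,y).
\end{equation}

Now choose $0\le a_0\le\dots\le a_k$, and put $v_l=a_l-a_{l-1}$ with $a_{-1}=0$. Take
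\[
H_0=\sqrt t\,V+\sqrt{v_0}\,g_0\cdot x,\qquad H_l=\sqrt{v_l}\,g_l\cdot x\quad(l\ge1),
\]
with independent standard Gaussian vectors $g_l$. Write $\Phi(t,\alpha;\kappa)=\psi_{-1}/N$, where $\alpha=\sum_l w_l\delta_{a_l}$. Since $\Gamma_l=2N[tB(d)+a_ld]$, formula (\ref{der}) gives
\begin{equation}\label{der2}
\partial_t\Phi=\frac12\sum_lw_l\,\Q_lB(d),\qquad \partial_{a_l}\Phi=\frac{w_l}2D_l,\qquad D_l=\Q_l\,d=\frac1N\Q|x-M_l|^2 ,
\end{equation}
where $M_l=\Q[x|\cF_l]$. In particular $L^2\ge D_0\ge\dots\ge D_k\ge0$.

Define the convex decreasing function $B^\circ(a)=\max_{0\le d\le2L^2}[B(d)-ad]$ on $[0,a_*]$, and put
\[
\cP(\alpha;\kappa)=\Phi(0,\alpha;\kappa)+\frac12\int B^\circ d\alpha,\qquad \cP(\kappa)=\inf_\alpha\cP(\alpha;\kappa).
\]
The infimum runs over finitely supported probability measures on $[0,a_*]$. Along the path $t\mapsto(t,(1-t)a)$ the derivative of $\Phi$ is $\frac12\sum w_l\Q_l[B(d)-a_ld]\le\frac12\int B^\circ d\alpha$. Integrating, we obtain Guerra's bound
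\begin{equation}\label{guerra}
\Pi(\kappa)\le\cP(\kappa),
\end{equation}
valid for every $N$ and every $\kappa$.

\subsection{Convexity of the bound}

Let $\zeta(a)=\alpha([0,a])$. Let $(b_a)_{0\le a\le a_*}$ be a Brownian motion in $\R^N$, with $b=b_{a_*}$. A {\it control} is a progressively measurable process $u$ with values in $\B_L$. We claim that
\begin{equation}\label{control}
N\Phi(0,\alpha;\kappa)=\sup_u\,\E\ln\int\exp\Big\{x\cdot b-\frac12\int_0^{a_*}\zeta(a)\,|x-u_a|^2da\Big\}\kappa(dx).
\end{equation}

A last level with $m=1$ has no effect in (\ref{rec}), so we may assume $a_k=a_*$. We have $\zeta=m_l$ on $[a_{l-1},a_l)$. By the Cole--Hopf transformation, $\psi_{-1}=\psi(0,0)$, where
\[
\partial_a\psi+\tfrac12{\rm Tr}\,\nabla^2\psi+\tfrac12\zeta|\nabla\psi|^2=0,\qquad \psi(a_*,h)=\ln\int e^{h\cdot x-\frac12|x|^2\int\zeta}\,\kappa(dx).
\]
The gradient of $\psi$ lies in $\B_L$ and is Lipschitz in $h$. For $h_a=b_a+\int_0^a\zeta u$, It\^o's formula gives
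\[
\E\Big[\psi(a_*,h_{a_*})-\frac12\int\zeta|u|^2\Big]=\psi(0,0)-\frac12\,\E\int\zeta\,|u_a-\nabla\psi(a,h_a)|^2da .
\]
On completing the square, the left side becomes the expectation in (\ref{control}). The last term vanishes for the feedback control $u_a=\nabla\psi(a,h_a)$. This proves (\ref{control}).

Two consequences follow. First, the exponent in (\ref{control}) is affine in $\alpha$. Hence, for bounded functions $\phi$,
\begin{equation}\label{joint}
\cP(\alpha;e^{-\phi}\kappa)\ \mbox{ is jointly convex in }(\alpha,\phi).
\end{equation}

Second, the exponent is jointly concave in $(x,u)$. Assume (\ref{hyp}), take any controls $u^1,\dots,u^n$, and put $u=\sum\lambda_iu^i$. For each Brownian path let $\varphi_i(x)=x\cdot b-W_i(x)-\frac12\int\zeta|x-u^i|^2$, and define $\varphi$ likewise from $W$ and $u$. Then $\varphi(\sum\lambda_ix_i)\ge\sum\lambda_i\varphi_i(x_i)$. Under this hypothesis the classical Pr\'ekopa--Leindler inequality states that $\ln\int e^\varphi\ge\sum\lambda_i\ln\int e^{\varphi_i}$. Taking expectations and optimising each $u^i$, we find
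\begin{equation}\label{PLbound}
\cP(\alpha;\kappa_W)\ge\sum_i\lambda_i\,\cP(\alpha;\kappa_{W_i})\qquad\mbox{for every }\alpha .
\end{equation}
Thus the inequality holds exactly at each level of replica symmetry breaking.

\subsection{Sharpness of the bound for a convex confinement}

Say that a probability measure $\nu$ has {\it spread} at most $S$ if $\Var_\nu\,\ell\le S$ for all $1$-Lipschitz $\ell$. The next two lemmas are proved in Appendices B and C.

\begin{lemma}\label{spread}
Let $W-\mu|x|^2/2$ be convex with $\mu>0$, and let $\kappa=\kappa_W$, $t=0$ and $a_k\le a_*$. Then the law of $x$ under $\Q$ has spread at most $1/\mu+a_*/\mu^2$.
\end{lemma}

\begin{lemma}\label{interp}
Let $\kappa$ have finite support in $\B_L$. Let $\nu$ be a probability measure with the same support and spread at most $S$. Then
\[
\Pi(\kappa)\ge\inf_{\alpha,\phi}\Big[\cP(\alpha;e^{-\phi}\kappa)+\frac1N\int\phi\,d\nu\Big]-o(1),
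\]
where the error depends only on $N$, $f$, $L$ and $S$.
\end{lemma}

We deduce that, uniformly over convex confinements with $\kappa_W\ne0$,
\begin{equation}\label{sharp}
\Pi(\kappa_W)\ge\cP(\kappa_W)-o(1).
\end{equation}
Adding $\mu|x|^2/2$ to $W$ changes each side by at most $\mu L^2/2$. So it is enough to treat the case where $W-\mu|x|^2/2$ is convex for a fixed $\mu>0$. Write $\kappa=\kappa_W$.

Fix a grid $\{0,\delta,2\delta,\dots,a_*\}$. Let $\alpha^*$ minimise $\cP(\cdot\,;\kappa)$ among probability measures on the grid, and let $\nu$ be the corresponding law of $x$ under $\Q$. Given another $\alpha$ on the grid and a bounded $\phi$, consider
\[
(s,s')\mapsto\cP\big(\alpha^*+s(\alpha-\alpha^*);\,e^{-s'\phi}\kappa\big)+\frac{s'}N\int\phi\,d\nu .
\]
This function is smooth by (\ref{rec}) and convex by (\ref{joint}). At the origin its $s$-derivative is non-negative by the choice of $\alpha^*$, and its $s'$-derivative is zero by the choice of $\nu$. Its value at $(1,1)$ is therefore at least $\cP(\alpha^*;\kappa)\ge\cP(\kappa)$.

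By (\ref{der2}), moving the atoms of an arbitrary $\alpha$ up to the grid increases $\cP$ by at most $L^2\delta/2$. Hence
\begin{equation}\label{saddle}
\cP(\alpha;e^{-\phi}\kappa)+\frac1N\int\phi\,d\nu\ \ge\ \cP(\kappa)-\frac{L^2\delta}2\qquad\mbox{for all }\alpha,\phi .
\end{equation}

Let $\pi$ be a Borel map of $\B_L$ onto a finite subset, with $|\pi x-x|\le1$. It changes $d(x,y)$ by at most $4L/\sqrt N$. By (\ref{der}), replacing each $H_l$ by $H_l\circ\pi$ changes $\Pi$ and $\cP(\alpha;\cdot)$ by $O(N^{-1/2})$, whatever the reference measure. The images of $\kappa$ and $\nu$ under $\pi$ have the same support. By Lemma \ref{spread}, the image of $\nu$ has spread at most $(1+\sqrt{1/\mu+a_*/\mu^2}\,)^2$. Apply Lemma \ref{interp} to these images, and use (\ref{saddle}) for functions of the form $\phi\circ\pi$. Since $\delta$ is arbitrary, (\ref{sharp}) follows.

\medskip\noindent{\it Proof of Theorem \ref{main}.} Let $T=1$. We may assume that all $\kappa_{W_i}$ are non-zero, and then so is $\kappa_W$. By (\ref{guerra}), (\ref{PLbound}) and (\ref{sharp}),
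\[
\sum_i\lambda_i\Pi(\kappa_{W_i})\le\inf_\alpha\sum_i\lambda_i\cP(\alpha;\kappa_{W_i})\le\cP(\kappa_W)\le\Pi(\kappa_W)+o(1).
\]
This settles every $T>0$.

To reach $T=0$, note that (\ref{cov}) gives, for unit vectors $e,e'$,
\[
\E[e\cdot\nabla V(x)-e'\cdot\nabla V(y)]^2\le2a_*|e-e'|^2+6f''(0)\,|x-y|^2/N .
\]
The Sudakov--Fernique inequality then yields $\E\sup_{\B_{L+1}}|\nabla V|\le C\sqrt N$.

For $0<T\le1/2$ put $W^T(x)=\inf\{W(y):|y-x|<T\sqrt N\}$. This is a confinement in $\B_{L+1}$, and the operation preserves both convexity and (\ref{hyp}). Up to an error $T\sqrt N\sup|\nabla V|$, the function $W^T+V$ is everywhere at least $\inf(W+V)$. Up to the same error, it is at most $(W+V)(y)$ on the open ball of radius $T\sqrt N$ about any $y$. As $N^{-1}\ln|\B_r|=\ln r+O(1)$, we get
\begin{equation}\label{zeroT}
|F_T(W^T)-F_0(W)|\le CT\ln(1/T)
\end{equation}
for every confinement. It remains to apply the theorem at temperature $T$, and to let $N\to\infty$ and then $T\to0$. \qed

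\medskip\noindent{\it Proof of Corollary \ref{cons}.} Part (i) is the hard-wall case of the theorem.

For (ii) we use Hadwiger's theorem \cite{Sch}: suitable Minkowski averages of rotated copies of $K$ converge to the ball of the same mean width. All the copies have the free energy of $K$, and $\epsilon_N$ does not depend on their number. So $F_T(\B_{R+\eta}\cap\B_L)\le F_T(K)+\epsilon_N$ for each $\eta>0$. Now let $\eta\to0$ at fixed $N$.

For (iii) we follow the argument known in the absence of disorder \cite{Ma}. We have
\[
W\Big(\frac{x+y}2\Big)+\frac\mu8|x-y|^2\le\frac{W(x)+W(y)}2 .
\]
Hence (\ref{hyp}) holds, with equal weights, for the end potentials $W\pm s\ell$ and the middle potential $W-Ns^2/2\mu$. It also holds for the restrictions of $W$ to $A$ and $A'$ and the middle potential $W+N\mu\delta^2/8$. This gives (\ref{conc}) and the lower bound in (\ref{susc}). The upper bound is the concavity of $F_T(W+s\ell)$ in $s$. \qed

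\subsection{The replica symmetry breaking condition without spherical symmetry}

In this subsection controls and $B^\circ$ are defined with $L+1$ in place of $L$. Let $\hat d(a)$ be the maximiser in the definition of $B^\circ(a)$. Then $B^\circ(a)=\int_a^{a_*}\hat d$, and so $\int B^\circ d\alpha=\int\zeta\hat d\,da$. Since $B'$ is convex and decreasing,
\begin{equation}\label{dhat}
\hat d(a)\ge\min\Big\{L^2,\ \frac{a_*-a}{f''(0)}\Big\},\qquad \hat d(a)\sim\frac{a_*-a}{f''(0)}\quad(a\uparrow a_*).
\end{equation}

We restore the temperature by Brownian scaling. For convex $W$, (\ref{guerra}), (\ref{control}) and (\ref{sharp}) then read
\begin{equation}\label{form}
-F_T(W)\le\inf_\zeta J_T(\zeta;W)\le-F_T(W)+o(1).
\end{equation}
Here $\zeta$ runs over non-decreasing step functions with values in $[0,1/T]$, and
\[
J_T(\zeta;W)=\sup_u\frac TN\,\E\ln\int e^{\frac1T\{x\cdot b-W(x)-\frac12\int\zeta|x-u|^2\}}dx+\frac12\int\zeta\hat d .
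\]
Define $J_0$ by replacing $T\ln\int e^{\{\cdots\}/T}dx$ with $\max_x\{\cdots\}$. For a given path-dependent point $X'$, the best control is $u_a=\E[X'|b_s,\,s\le a]$. Writing $D_{X'}(a)=\E|X'-u_a|^2/N$ for this choice, we have
\begin{equation}\label{J0}
J_0(\zeta;W)=\sup_{X'}\Big\{\frac1N\E[X'\cdot b-W(X')]+\frac12\int_0^{a_*}\zeta\,(\hat d-D_{X'})\,da\Big\}.
\end{equation}
This form is akin to Mourrat's martingale version of the Parisi formula \cite{Mo}.

Bounding the integrand by its maximum gives
\[
J_T(\zeta;W^T)\le J_0(\zeta;W)+C(1+\sup\zeta)\,T .
\]
In the other direction, restrict the integral to the ball of radius $T\sqrt N$ about the maximiser and use Jensen's inequality. The linear terms average to zero, and the quadratic term costs at most $\frac12T^2\int\zeta\le\frac12a_*T$. Hence $J_T(\zeta;W^T)\ge J_0(\zeta;W)-CT\ln(1/T)$.

Combine these estimates with (\ref{zeroT}) and (\ref{form}). For every bounded non-decreasing step function $\zeta'\ge0$ and every fixed $T\le1/2$, we obtain
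\begin{equation}\label{sandwich}
\inf_{\zeta\le1/T}J_0(\zeta;W)-CT\ln(1/T)-o(1)\ \le\ -F_0(W)\ \le\ J_0(\zeta';W).
\end{equation}
The choice $\zeta'=0$ gives $F_0\ge F_{RS}$.

\medskip\noindent{\it Proof of Theorem \ref{rsb}.} For $X=X(b)$, expansion in Hermite polynomials shows that
\begin{equation}\label{hermite}
D_X(\rho a_*)=\frac{\E|X(b)-X(b')|^2}{2N}=\sum_{n\ge1}c_n(1-\rho^n),\qquad c_n\ge0 .
\end{equation}
Thus $\Delta$ is concave, $\Delta\le L^2$, and $\Delta(\rho)/(1-\rho)$ increases to $R_{\rm eff}^2$.

If $R_{\rm eff}\le R_{cr}$, then $\Delta(a/a_*)\le\hat d(a)$ for all $a$, by (\ref{dhat}). Taking $X'=X$ in (\ref{J0}) gives
\[
\inf_{\zeta\le1/T}J_0(\zeta;W_N)\ge-F_{RS}-\frac1{2T}\int(D_X-\hat d\,)_+=-F_{RS}-o(1).
\]
Let $N\to\infty$ and then $T\to0$ in (\ref{sandwich}). It follows that $F_0-F_{RS}\to0$.

If $R_{\rm eff}>R_{cr}$, then by (\ref{dhat}) there is $a'<a_*$ with
\[
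\int_{a'}^{a_*}\big[\Delta(a/a_*)-\hat d(a)\big]\,da=4c>0 .
\]
We have $|D_{X'}^{1/2}-D_X^{1/2}|^2\le\E|X'-X|^2/N$. So stability provides $\delta>0$ such that, for large $N$, every $X'$ satisfying the premise of (\ref{stable}) has $\int_{a'}^{a_*}(D_{X'}-\hat d\,)\ge2c$. Take $\zeta'=y\,{\bf 1}_{[a',a_*]}$, and treat these $X'$ and the remaining ones separately in (\ref{J0}). We get
\[
-F_0\le-F_{RS}+\max\{-cy,\ -\delta+ya_*(L+1)^2\}.
\]
The maximum is negative for a small fixed $y>0$. \qed

\subsection{On hard-wall confining potentials}

We prove Corollary \ref{walls}, beginning with (iii). Let $p<\infty$, $s=1/(p-1)$ and $z=b/\sqrt{a_*}$. By the equality case of H\"older's inequality,
\[
X_i=R\,\Big(\frac1N\sum_j|z_j|^{1+s}\Big)^{-1/p}{\rm sgn}(z_i)\,|z_i|^s .
\]
The law of large numbers gives $\E|X-\tilde X|^2=o(N)$, where
\[
\tilde X_i=\varphi(z_i),\qquad \varphi(z)=R\,\gamma_{1+s}^{-1/p}\,{\rm sgn}(z)|z|^s .
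\]
For the cube, $X_i=\varphi(z_i)$ with $\varphi=R\,{\rm sgn}$.

By (\ref{hermite}), $R_{\rm eff}^2=\sum nc_n$, where the $c_n$ are now the squared Hermite coefficients of $\varphi$. This sum equals $\E\varphi'^2$ if $\varphi$ lies in the Gaussian Sobolev space $H^1$, and is infinite otherwise. It is finite exactly when $2s-2>-1$, that is, when $p<3$. In that case $R_{\rm eff}^2=R^2s^2\gamma_{1+s}^{-2/p}\gamma_{2s-2}$, which gives the stated value of $R_p$.

It remains to check stability. For $p<\infty$ there is $\theta>0$ such that $\tilde X_i$ maximises $b_ix-\theta|x|^p$. Since $p\ge2$, uniform convexity of $|x|^p$ gives $c>0$ with
\[
c\,|X_i'-\tilde X_i|^p\le b_i(\tilde X_i-X_i')+\theta\,(|X'_i|^p-|\tilde X_i|^p).
\]
Sum over $i$ and take expectations. The last terms contribute at most zero, because $X'\in K_N$ and $\E|\tilde X_i|^p=R^p$. Under the premise of (\ref{stable}) we get $c\,\E\sum|X_i'-\tilde X_i|^p\le\delta N+o(N)$, and Jensen's inequality gives the conclusion. For the cube, stability follows from $b\cdot(X-X')=\sum|b_i|\,|X_i-X_i'|$ and $|X_i-X_i'|\le2R$.

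For (ii), the eigenvalues of $\nabla X(b)$ are zero and the principal radii divided by $|b|$. Since $a_*\E|b|^{-2}=1/(N-2)$, the coefficients in (\ref{hermite}) satisfy
\[
\sum_n nc_n=\frac{a_*}N\,\E\,{\rm Tr}(\nabla X)^2\le\frac{N-1}{N-2}\,R_{cr}^2 .
\]
Hence $R_{\rm eff}\le R_{cr}$ along every subsequence for which (\ref{Reff}) exists, and Theorem \ref{rsb} applies.

For (i), let $\B_{R_N}$ have the mean width of $K_N$. Urysohn's inequality \cite{Sch} gives $R\le R_N\le L$. For a container, $F_{RS}$ is a multiple of the mean width. So Corollary \ref{cons}(ii) yields
\[
F_0(K_N)-F_{RS}(K_N)\ \ge\ F_0(\B_{R_N})-F_{RS}(\B_{R_N})-\epsilon_N .
\]
Along any subsequence on which $R_N$ converges, the argument for (iii) with $p=2$ shows that the right side has a positive lower limit. Note that no stability assumption on $K_N$ was needed. \qed

\section{Conclusions and open questions}

We have shown that convexity of the confinement is not lost at the glass transition. To leading order in $N$, the quenched free energy inherits it in the same form as the free energy of a system without disorder. The reason is visible in (\ref{control}), where the whole hierarchy of states enters through a convex quadratic penalty. At zero temperature, and for stable convex confinements, the symmetry breaks exactly when the minimiser of the random-force model becomes too sensitive to the force, as measured by $R_{\rm eff}$.

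Several questions remain. Our argument is asymptotic, and we do not know whether Theorem \ref{main} holds with $\epsilon_N=0$. Convexity of the middle potential was used only in Lemma \ref{spread}. Since the classical inequality does not require it, one may hope to remove it here as well. Finally, a small cube has broken symmetry although its interior complexity is negative. It would be interesting to know whether counting constrained minima on the wall restores the agreement between complexity and symmetry breaking for a general convex container.

\appendix
\vskip 1cm
{\noindent\large\bf APPENDICES}

\section{Differentiation of the hierarchical functional}

Let $\partial_\theta$ denote the derivative with respect to adding a multiple of a bounded function $\theta(x)$ to $H$. Put $\theta_l=\Q[\theta(x)|\cF_l]$ and $\theta_{k+1}=\theta(x)$. Differentiating (\ref{rec}) gives
\begin{equation}\label{A1}
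\partial_\theta\psi_l=\theta_l,\qquad \partial_\theta^2\psi_{l-1}=\Q[\partial^2_\theta\psi_l|\cF_{l-1}]+m_l\,\Var(\theta_l|\cF_{l-1}),
\end{equation}
starting from $\partial_\theta^2\psi_k=\Var(\theta(x)|\cF_k)$. Since $\theta_l$ is a martingale, iteration yields
\begin{equation}\label{A2}
\partial_\theta^2\psi_l=\sum_{j=l}^km_{j+1}\,\Q[\theta_{j+1}^2-\theta_j^2\,|\cF_l]\ \ge\ m_{l+1}\Var(\theta(x)|\cF_l).
\end{equation}
Summation by parts turns this into
\begin{equation}\label{A3}
\partial_\theta^2\psi_l+m_l\theta_l^2=\Q\Big[\theta(x)^2-\sum_{j\ge l}w_j\theta_j^2\,\Big|\cF_l\Big].
\end{equation}

Suppose that $H_l$ contains an independent term $\sqrt\sigma\,Z\,\theta(x)$, with $Z$ standard Gaussian. Integration by parts in $Z$ gives
\[
\partial_\sigma\psi_{-1}=\frac12\,\Q\big[\partial_\theta^2\psi_l+m_l\theta_l^2-m_l\theta(x)^2\big],
\]
where the last term comes from the subtraction in (\ref{rec}). By (\ref{A3}) and the identity $1-m_l=\sum_{j\ge l}w_j$, this equals
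\[
\frac12\sum_{j\ge l}w_j\,\Q[\theta(x)^2-\theta_j^2]=\frac14\sum_{j\ge l}w_j\,\Q_j[\theta(x)-\theta(y)]^2 .
\]
Summing such terms proves (\ref{der}) for fields of finite rank. A continuous Gaussian field on $\B_L$ is a uniformly convergent series of such terms. The general case follows by passing to the limit in the integrated form of (\ref{der}).

\section{Fluctuations in a uniformly convex well}

We use the Brascamp--Lieb inequality \cite{BL} in the following form. Let a density be proportional to $e^{\xi\cdot z-U(z)}$, with $U-c|z|^2/2$ convex. Then every $1$-Lipschitz function has variance at most $1/c$. Since differentiating a mean in $\xi$ produces a covariance with $z$, the mean of such a function is $(1/c)$-Lipschitz in $\xi$.

To prove Lemma \ref{spread}, put
\[
h_l=\sum_{j\le l}\sqrt{v_j}\,g_j,\qquad \mu_l=\mu+\sum_{j\le l}m_jv_j .
\]
We show by downward induction that, for every $1$-Lipschitz $\ell$, the function $\ell_l=\Q[\ell(x)|\cF_l]$ is $(1/\mu_l)$-Lipschitz in $h_l$. Taking $\ell$ linear, this includes the bound $\nabla^2\psi_l\le1/\mu_l$.

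For $l=k$ apply the inequality to the law of $x$, with $c=\mu_k$. This also gives $\Var(\ell(x)|\cF_k)\le1/\mu$.

For the inductive step we may assume $v_l>0$. Given $h_{l-1}$, the density of $h_l$ is proportional to
\[
\exp\Big(m_l\psi_l(h)-\frac{|h|^2}{2v_l}+\frac{h\cdot h_{l-1}}{v_l}\Big).
\]
We may therefore take $c=1/v_l-m_l/\mu_l=\mu_{l-1}/(v_l\mu_l)$. It follows that $\ell_{l-1}$ has Lipschitz constant $1/(\mu_lcv_l)=1/\mu_{l-1}$, and that $\Var(\ell_l|\cF_{l-1})\le1/(c\mu_l^2)\le v_l/\mu^2$. Adding the conditional variances proves the lemma. \qed

\section{Interpolation along a self-consistent path}

We prove Lemma \ref{interp}. Take equal weights $w_l=w=1/(k+1)$ with $k\ge2$. Constants $C$ may depend on $f,L,S$, and constants $C_k$ on $k$ as well.

\medskip\noindent{\it Fixing the law of $x$.} For $a=(a_0,\dots,a_k)$ define
\[
\hat\Phi(t,a)=\min_\phi\Big[\Phi(t,\alpha;e^{-\phi}\kappa)+\frac1N\int\phi\,d\nu\Big].
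\]
The vector $\phi$ is finite-dimensional, and the bracket is unchanged when a constant is added to it. Modulo constants, the bracket is strictly convex by (\ref{A2}). It is also coercive, uniformly in $(t,a)$. Indeed, keeping only one point $x$ in (\ref{rec}) shows that $N\Phi\ge\ln\kappa\{x\}-\phi(x)$.

The minimiser is therefore unique modulo constants, and continuous in $(t,a)$. Consequently $\hat\Phi$ is continuously differentiable, with derivatives (\ref{der2}) evaluated at the minimiser. From now on $\Q$ refers to this minimiser. Stationarity in $\phi$ says that {\it $x$ has law $\nu$ under $\Q$}.

\medskip\noindent{\it Concentration of the distances.} We claim that, whenever $0\le t\le1$, $a_k\le a_*+1$ and all $v_l\ge w^2$,
\begin{equation}\label{C1}
w\sum_l\Q_l|d-D_l|\le C\sqrt w+C_kN^{-1/4}.
\end{equation}

Write the random part of $H(x)$ as $G\cdot\Xi(x)$. Here $G$ is a finite-dimensional standard Gaussian vector which contains the $g_l$ as blocks, and
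\[
|\Xi(x)-\Xi(y)|^2=\Gamma_k(x,y)\le C|x-y|^2 .
\]
By (\ref{dens}), the density of $G$ given $x$ is proportional to
\[
\exp\Big(G\cdot\Xi(x)-\frac{|G|^2}2-w\sum_l\psi_l\Big),
\]
and each $\psi_l$ is convex in $G$ by (\ref{A2}). The inequality quoted in Appendix B thus applies with $c=1$. It shows that $\Var(g_l\cdot x\,|x)\le L^2N$, and that $x\mapsto\Q[g_l|x]$ is $C$-Lipschitz.

Integration by parts gives $\Q[g_l|x]=\sqrt{v_l}\,(x-w\sum_{j\ge l}\Q[M_j|x])$, which has norm at most $C\sqrt N$. Hence $x\cdot\Q[g_l|x]$ is $C\sqrt N$-Lipschitz. Since $\nu$ has spread at most $S$, we conclude that
\begin{equation}\label{C2}
\Var(g_l\cdot x)\le CN,\qquad \Var\,|x|^2\le CN .
\end{equation}

Let $0\le l\le k-2$ and put $\tau_l=\Q[\,|M_{l+1}-M_l|^2|\cF_l]$. The function $\psi_j$ depends on $g_0,\dots,g_j$ through $h_j=\sum_{i\le j}\sqrt{v_i}g_i$, and its gradient in $h_j$ is $M_j$. For $j\ge1$, integration by parts in $g_j$ and (\ref{A3}) give
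\[
v_j^{-1/2}\,\Q[g_j\cdot x|\cF_{j-1}]=\Q\Big[|x|^2-w\sum_{i\ge j}|M_i|^2\,\Big|\cF_{j-1}\Big].
\]
Condition the cases $j=l+2$ and $j=l+1$ on $\cF_l$, and subtract. The result is
\[
w\,(|M_l|^2+\tau_l)=\Q\big[v_{l+2}^{-1/2}g_{l+2}\cdot x-v_{l+1}^{-1/2}g_{l+1}\cdot x\,\big|\cF_l\big].
\]
By (\ref{C2}) the right side has variance at most $C_kN$. Therefore
\begin{equation}\label{C3}
\Q\,\big|\,|M_l|^2-\Q|M_l|^2\big|\le2\,\Q\tau_l+C_k\sqrt N .
\end{equation}

Next we bound the fluctuations of $x$ given $\cF_l$. Fix a unit vector $e$, and let $A$ be the second derivative of $\psi_l$ in $h_l$ along $e$. Abbreviate $m=m_{l+1}\ge w$ and $v=v_{l+1}$. Conditionally on $\cF_l$, integration by parts in $g_{l+1}$ and (\ref{A1}) give
\[
\Cov(e\cdot g_{l+1},\,e\cdot M_{l+1})=\sqrt v\,A,\qquad \Var(e\cdot g_{l+1})=1+mvA .
\]
The Cauchy--Schwarz inequality yields $vA^2\le(1+mvA)\tau_l$, so that $A\le m\tau_l+\sqrt{\tau_l/v}$. By (\ref{A2}), the covariance matrix of $x$ given $\cF_l$ then has norm at most $\tau_l+C_k\sqrt N$. Writing $x\cdot y-|M_l|^2=(x-M_l)\cdot y+M_l\cdot(y-M_l)$, we get
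\begin{equation}\label{C4}
\Q_l\,(x\cdot y-|M_l|^2)^2\le2L^2N\,(\Q\tau_l+C_k\sqrt N).
\end{equation}

Since $Nd=\frac12|x|^2+\frac12|y|^2-x\cdot y$, the bounds (\ref{C2})--(\ref{C4}) imply
\[
\Q_l|d-D_l|\le C\,(\Q\tau_l/N)^{1/2}+C_kN^{-1/4}.
\]
As $M_l$ is a martingale in $\B_L$, we have $\sum_l\Q\tau_l\le L^2N$. The two remaining levels contribute at most $Cw$ to the left side of (\ref{C1}). The Cauchy--Schwarz inequality now proves (\ref{C1}).

\medskip\noindent{\it The path.} Solve the system
\[
\dot a_l=-B'(D_l(t,a)),\qquad a_l(1)=(l+1)w^2 ,
\]
backwards from $t=1$. The right side is continuous and bounded. The numbers $B'(D_l)$ lie in $[0,a_*]$ and are non-decreasing in $l$. So, as $t$ decreases, every $v_l$ stays at least $w^2$, and $a_k$ stays at most $a_*+w$. Peano's theorem therefore gives a solution on all of $[0,1]$.

Since $B$ is concave and $a_*$-Lipschitz,
\begin{align*}
\frac d{dt}\hat\Phi(t,a(t))&=\frac w2\sum_l\big[\Q_lB(d)-B'(D_l)D_l\big]\\
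&\ge\frac w2\sum_l\big[B^\circ(B'(D_l))-a_*\Q_l|d-D_l|\big].
\end{align*}
Put $\bar a_l=\int_0^1B'(D_l)\,dt\in[0,a_*]$. Integrate over $t$, using (\ref{C1}) and the convexity of $B^\circ$. This gives
\[
\hat\Phi(1,a(1))\ge\hat\Phi(0,a(0))+\frac w2\sum_lB^\circ(\bar a_l)-C\sqrt w-C_kN^{-1/4}.
\]

By (\ref{der2}) and the choice $\phi=0$, the left side is at most $\Pi(\kappa)+L^2w/2$. Again by (\ref{der2}), $\hat\Phi(0,a(0))\ge\hat\Phi(0,\bar a)$, because $a_l(0)\ge\bar a_l$. The first two terms on the right therefore add up to at least the infimum in Lemma \ref{interp}. Letting $k$ tend to infinity slowly enough with $N$ completes the proof. \qed

\end{document}
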